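# Winning Tickets in Hierarchical Federated Learning: How Much Dense Training Pruned Clients Need

Claude

*Autonomous unpublished manuscript*

**Abstract—** A client that can only afford a pruned model must learn which weights to keep. Pruning-enabled hierarchical federated learning (PHFL) does so by running the unpruned model in every round. We determine how many such dense steps are needed. Suppose that the losses are smooth and strongly convex with condition number $\kappa$, that a fraction $\sigma$ of the weights forms a winning ticket, and that the clients prune a fraction $\delta$. Put $\lambda=\kappa\sigma\delta/(1-\delta)$. If $\lambda$ is below a constant, no dense step is needed. If it exceeds a larger constant, then in high dimension $\Theta(\sqrt\kappa\min\{\log(1/\epsilon),\lambda\})$ dense steps are necessary and sufficient for a small relative error $\epsilon$. The cost therefore stops growing with the accuracy, at $\Theta(\kappa^{3/2}\sigma\delta/(1-\delta))$. The lower bound is unconditional. It holds for every randomized algorithm and aggregation tree, even with exponentially many pruned steps. We also prove that the saving disappears if the dense steps all come first. Both bounds extend to clients with different pruning ratios.

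## I. Introduction

In federated learning (FL) [1], $U$ clients train a model $\mathbf w\in\mathbb R^d$ by minimizing

$$f(\mathbf w):=\sum\nolimits_{u=1}^U\alpha_uf_u(\mathbf w),\tag{1}$$

where $f_u$ is the loss on the data of client $u$ and the positive weights $\alpha_u$ sum to one. In a wireless network, the updates travel through several tiers of base stations. The bottleneck is at the lowest tier, where each device has its own limits on computation, energy and bandwidth.

Pruning fits the model to the device. Its usual justification is the lottery ticket hypothesis [2], according to which a small subnetwork, the *winning ticket*, performs as well as the full model. However, the ticket is not known in advance. In the PHFL scheme of Pervej, Jin and Dai [3], a client therefore opens every round with $\rho$ iterations on the unpruned model and uses the result to choose its mask. As those authors point out, these iterations cost extra time and energy. This cost does not fall with the pruning ratio, and it recurs throughout training.

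It is thus important to know whether the dense iterations can be avoided and, if not, how many there must be and when they must be run. We answer these questions for smooth, strongly convex losses. This class isolates the cost of pruning, since the unpruned problem has no local minima to escape.

### A. Related Work

Convergence bounds for FL with pruned models typically contain an error that does not vanish. In [3], it is proportional to the largest allowed pruning ratio. Zhou *et al.* obtained a similar term for general masks [4], and Shulgin and Richtárik identified an irreducible bias for subnetwork training on quadratics [5]. These works analyze specific algorithms. In centralized training, some methods prune after a dense phase [6], some never evaluate a dense model [7], and some alternate between the two kinds of phase [8].

Sparse optimization covers the case of generous budgets. Let the ticket have $s$ weights, and let the trained models have $k$. Iterative hard thresholding succeeds when $k\gtrsim\kappa^2s$ [9], and so do its federated versions [10]. Liu and Barber reduced the requirement to $k>(2\kappa-1)s$ with other thresholding operators [11]. Axiotis and Sviridenko reached $k=\mathcal O(\kappa s)$ by adaptive regularization [12]. Under a small-set expansion hypothesis, Lin *et al.* showed that polynomial-time algorithms cannot improve this exponent of $\kappa$ in the sparsity of the *output* [13]. Their problem places no restriction on the models that are evaluated.

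At the other extreme, Nesterov's method takes $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ dense steps and makes no use of the ticket [14]. For $k\ll\kappa s$, we know of no earlier bound on the number of dense steps that is independent of the accuracy. Nor do we know of an earlier lower bound on this number when a winning ticket exists.

Our algorithm uses inexact first-order oracles [15], Lan's gradient sliding [16], and an $\ell_1$ penalty outside an estimated support [17]. Our lower bound starts from the smoothed maximum of Guzmán and Nemirovski [18], with random hidden directions as in [19]. Bubeck *et al.* shielded such a maximum with a "wall" function in their work on parallel optimization [20]. We adapt that idea to shield it from sparse models.

### B. Our Contributions

- We give an algorithm whose number of dense steps is bounded independently of the accuracy and the dimension (Theorem 1). The key fact is that a ticket can obstruct pruned training at only a limited number of accuracy levels.
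- We prove a lower bound of the same form for all algorithms (Theorem 2). For a common pruning ratio, the two bounds give the law $\Theta(\kappa^{3/2}\sigma\delta/(1-\delta))$.
- We prove that an algorithm which trains densely first and prunes afterwards needs a number of dense steps that grows with the accuracy (Theorem 3). For a common pruning ratio, it needs as many as unpruned accelerated training, up to a constant factor.
- We characterize, up to factors depending on the number of device classes, which heterogeneous pruning ratios are compatible with a given allowance of dense steps (Corollary 2).

Section II describes the model and the algorithm, and Section III analyzes convergence. Section IV gives the lower bounds and the resulting rule for the pruning ratios. Section V discusses their scope, and Section VI concludes. The main symbols are listed in Table I, and all proofs are in the supplementary materials.

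**Table I: Important Notations**

| Notation | Description |
|---|---|
| $d$; $s$; $\sigma=s/d$ | Model size; ticket size; ticket density |
| $\mu$; $\beta$; $\kappa=\beta/\mu$ | Strong convexity; smoothness; condition number |
| $H$; $\delta_h$; $k_h$ | Number of device classes; pruning ratio and budget of class $h$ |
| $o_h=\delta_h/(1-\delta_h)$ | Pruning odds of class $h$ |
| $\mathcal W_h$; $W_h$ | Clients in the $h$ weakest classes; their total weight |
| $\kappa_h$; $\lambda_h$ | Effective condition number and load, see (3) |
| $\mathbf w_{\mathcal T}$ | The vector $\mathbf w$ with its entries outside $\mathcal T$ set to zero |

## II. System Model

### A. Network and Client Model

The clients are the leaves of a tree rooted at the central server. Nodes above the clients can store and exchange dense vectors. As with the virtual clusters of [3], similar devices are grouped together. There are $H$ classes, with pruning ratios $\delta_1>\dots>\delta_H\ge0$, and a client of class $h$ has a budget of $k_h=(1-\delta_h)d$ weights. We write $k_u$ and $o_u$ for the budget and odds of client $u$.

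An *evaluation* by client $u$ takes a model $\mathbf w$ and a mask $\mathbf m\in\{0,1\}^d$, and returns

$$f_u(\mathbf w\odot\mathbf m)\quad\text{and}\quad\nabla f_u(\mathbf w\odot\mathbf m)\odot\mathbf m.\tag{2}$$

An algorithm proceeds in *steps*. In each step it makes any number of evaluations in parallel. Their inputs may depend on all earlier results and on a random seed. A step is *pruned* if every mask fits the budget of its client, and *dense* otherwise. A local iteration counts as one step, so PHFL takes $\rho$ dense steps per round. Since all results may be shared after every step, this model includes every tree and aggregation schedule.

With $W_0=0$, define

$$\kappa_h:=1+(\kappa-1)W_h\quad(h\ge0),\qquad\lambda_h:=\kappa_h\,\sigma\,o_h\quad(h\ge1).\tag{3}$$

Note that $\kappa W_h\le\kappa_h\le\kappa$. When $H=1$, we have $\kappa_1=\kappa$ and $\lambda_1=\lambda$.

### B. Pruned Training with Dense Bursts

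The server keeps a model $\mathbf x$ and a number $\Phi\ge f(\mathbf x)$, and it tries to improve them in *epochs*. At the start of an epoch, it fixes the set $\mathcal T$ of the $s$ entries of $\mathbf x$ with the largest magnitudes.

A model $\mathbf w$ is pruned to $\tilde{\mathbf w}_u$ as follows. If $k_u=d$, then $\tilde{\mathbf w}_u=\mathbf w$. Otherwise, the client reserves $e_u=\min\{d-k_u,\lfloor k_u/3\rfloor\}$ mask positions. It keeps the entries in $\mathcal T$ and the $k_u-e_u-s$ other entries of largest magnitude. By moving the reserved positions across the zeroed coordinates, it obtains all of $\nabla f_u(\tilde{\mathbf w}_u)$ in $\mathcal O(d/k_u)$ pruned steps.

Each epoch has a *level* $h\in\{0,\dots,H\}$, and only the clients in $\mathcal W_h$ exceed their budgets. Put $f_{\mathrm D}=\sum_{u\in\mathcal W_h}\alpha_uf_u$ and $f_{\mathrm P}=f-f_{\mathrm D}$. The other clients supply an affine model of $f_{\mathrm P}$, and a penalty accounts for their pruning error:

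$$\ell_{\mathbf w}(\mathbf z):=\sum_{u\notin\mathcal W_h}\alpha_u\big[f_u(\tilde{\mathbf w}_u)+\langle\nabla f_u(\tilde{\mathbf w}_u),\mathbf z-\tilde{\mathbf w}_u\rangle\big],\tag{4}$$

$$\Omega(\mathbf w):=\frac{9\beta}{d}\Big(\sum_{u\notin\mathcal W_h}\alpha_uo_u\Big)\|\mathbf w_{\mathcal T^c}\|_1^2.\tag{5}$$

**Algorithm 1: Epoch of level $h$**

1. Set $\mathbf w=\mathbf z_0=\bar{\mathbf z}_0=\mathbf x_{\mathcal T}$ and $n_h=\lceil40\sqrt{\kappa_h}\rceil$.
2. For $t=1,\dots,n_h$:
   - Use one dense step to obtain $\mathbf g_t=\nabla f_{\mathrm D}\big(\frac{(t-1)\bar{\mathbf z}_{t-1}+2\mathbf z_{t-1}}{t+1}\big)$.
   - Repeat the following $t\lceil\kappa/\kappa_h\rceil$ times. Obtain $\ell_{\mathbf w}$ by pruned steps and compute
   $$\mathbf w^+=\arg\min_{\mathbf z}\Big\{\ell_{\mathbf w}(\mathbf z)+\beta\|\mathbf z-\mathbf w\|^2+\Omega(\mathbf z)+\langle\mathbf g_t,\mathbf z\rangle+\frac{\mu\kappa_h}{t}\|\mathbf z-\mathbf z_{t-1}\|^2\Big\}.\tag{6}$$
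   Record $\hat f=\ell_{\mathbf w}(\mathbf w^+)+\beta\|\mathbf w^+-\mathbf w\|^2+\Omega(\mathbf w)$, and set $\mathbf w\gets\mathbf w^+$.
   - Let $\mathbf z_t$ be the mean of these points $\mathbf w^+$, and set $\bar{\mathbf z}_t=\frac{(t-1)\bar{\mathbf z}_{t-1}+2\mathbf z_t}{t+1}$.
3. Use one dense step to obtain $f_{\mathrm D}(\bar{\mathbf z}_{n_h})$. Add the mean of all the recorded $\hat f$, and call the sum $\Phi^+$.
4. If $\Phi^+<\Phi$, set $(\mathbf x,\Phi)\gets(\bar{\mathbf z}_{n_h},\Phi^+)$.

At level $0$ we have $f_{\mathrm D}=0$, and the dense steps are skipped. The server needs only weighted sums, which the tiers can form on the way up. Problem (6) is solved by sorting and soft thresholding.

The server does not know which level is needed at a given time, so it visits each level at a rate inversely proportional to its cost.

**Algorithm 2: Schedule for accuracy $\epsilon$**

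1. Set $I=\lceil\log_4(1/\epsilon)\rceil$, $M_h=\min\{I,\lfloor14400H\lambda_h\rfloor\}$ and $T=\sum_{h=1}^Hn_hM_h$. A *sweep* consists of $I$ epochs of level $0$.
2. Set $(\mathbf x,\Phi)=(\mathbf 0,f(\mathbf 0))$ and run a sweep.
3. For $m=1,\dots,T$, and for each $h\ge1$ such that $M_h\ge1$ and $n_h$ divides $m$, run an epoch of level $h$ followed by a sweep.
4. Output $\mathbf x$.

## III. Convergence Analysis

### A. Assumptions

1. Each $f_u$ is $\mu$-strongly convex and $\beta$-smooth. The local losses need not be similar.
2. The evaluations in (2) are exact.
3. Each class has $\delta_h=0$ or $2\sigma\le\delta_h\le1-3\sigma$. The dimension $d$ ranges over the values for which $s$ and all $k_h$ are integers.

Let $f^\star=\min f$, and let $\zeta=\min_{\|\mathbf y\|_0\le s}f(\mathbf y)-f^\star$ be the excess loss of the best ticket. We call $\hat{\mathbf w}$ an *$\epsilon$-solution* if

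$$f(\hat{\mathbf w})-f^\star\le2\zeta+\epsilon\,\big(f(\mathbf 0)-f^\star\big).\tag{7}$$

An exact winning ticket means that $\zeta=0$. In that case (7) has no error floor.

### B. Number of Dense Steps

Both of our main bounds are expressed through

$$\Psi(c):=\max_{1\le h\le H}\ \sqrt{\kappa_h}\,\min\big\{\ln(1/\epsilon),\lfloor c\lambda_h\rfloor\big\}.\tag{8}$$

**Theorem 1.** *Under the assumptions in Section III-A, for every $d$ and $0<\epsilon\le1/2$, Algorithm 2 returns an $\epsilon$-solution using*

$$N\le164H^2\,\Psi(14400H)\tag{9}$$

*dense steps. Its total number of steps is $\mathcal O\big((N+1)\kappa\ln(1/\epsilon)/(1-\delta_1)\big)$.*

**Remark 1.** The right side of (9) stays bounded as $\epsilon\to0$. It is zero when every load is below $1/(14400H)$. If $\zeta=0$, keeping the $s$ largest entries of the output at most doubles its distance to the minimizer, so the algorithm also delivers a sparse model.

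The theorem rests on three lemmas. The first controls the pruning error.

**Lemma 1.** *For all $\mathbf w$ and $\mathbf z$,*

$$\ell_{\mathbf w}(\mathbf z)\le f_{\mathrm P}(\mathbf z)\le\ell_{\mathbf w}(\mathbf z)+\beta\|\mathbf z-\mathbf w\|^2+\Omega(\mathbf w).$$

The second shows that this error does not accumulate over an epoch.

**Lemma 2.** *In Algorithm 1, for every $\mathbf y\in\mathbb R^d$,*

$$f(\bar{\mathbf z}_{n_h})\le\Phi^+\le f(\mathbf y)+\Omega(\mathbf y)+\frac{\mu}{400}\|\mathbf x_{\mathcal T}-\mathbf y\|^2.$$

An epoch can therefore stall only if the part of the ticket outside $\mathcal T$ has a large $\ell_1$ norm. The third lemma limits how often this can happen.

**Lemma 3.** *Let $\|\mathbf y\|_0\le s$ and $\varrho_i=2^{-i}\varrho_0>0$. Define*

$$s_i:=\varrho_i^{-2}\max\big\{\|\mathbf y_{\mathcal J}\|_1^2:\ \mathcal J\subseteq\{1,\dots,d\},\ \|\mathbf y_{\mathcal J}\|\le\varrho_i\big\}.$$

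*Then $\sum_{i=0}^{I-1}s_i\le4s$ for every $I$.*

**Remark 2.** The number $s_i$ is the effective number of ticket weights that can still be missing at distance $\varrho_i$. For one class with budget $k\le d/2$, pruned training halves the distance unless $s_i\gtrsim k/\kappa$. By Lemma 3, there are only $\mathcal O(\kappa s/k)$ such distances. Each takes $\mathcal O(\sqrt\kappa)$ dense steps to cross, which explains the exponent $3/2$.

## IV. Lower Bounds and Selection of the Pruning Ratios

### A. Lower Bounds

Throughout this section, $\kappa$, $\sigma$, $\epsilon$, the weights and the pruning ratios are fixed while $d$ grows. The constant $c_0>0$ may depend on all of them, but not on $d$.

**Theorem 2.** *Let $\epsilon\le\kappa^{-2}$ and $\Psi(10^{-6})>0$. There is $c_0>0$ such that the following holds for all large $d$. Consider any randomized algorithm that makes at most $e^{c_0d}$ evaluations and takes at most*

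$$\Psi(10^{-6})/80$$

*dense steps. There are losses satisfying the assumptions in Section III-A, with $\zeta=0$, on which it returns an $\epsilon$-solution with probability at most $e^{-c_0d}$.*

**Remark 3.** The proof allows the algorithm to see the whole gradient at every pruned model, so it also covers regrowth methods such as [7]. When $H=1$, all clients in the hard instance have the same loss. Some limit on the evaluations is necessary, because training all $\binom ds$ masks finds the ticket without a dense step.

One might hope to run all the dense steps at the beginning, while the devices are idle or charging. The next result rules this out.

**Theorem 3.** *Let $\epsilon\le\kappa^{-2}$, and let $\lambda_h\ge10^6$ for some class $h$. The conclusion of Theorem 2 also holds for every randomized algorithm with at most $e^{c_0d}$ evaluations whose dense steps all lie among its first*

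$$\sqrt{\kappa_h}\,\ln(1/\epsilon)/80$$

*steps.*

**Remark 4.** By Theorems 1 and 3, the advantage of interleaving is unbounded as $\epsilon\to0$. This supports the decision in [3] and [8] to return to the dense model during training. Theorem 1 shows that a bounded number of returns is enough.

### B. Selection of the Pruning Ratios

Let $N^\star(\epsilon)$ be the smallest $N$ for which some algorithm, with polynomially many evaluations in $d$ and at most $N$ dense steps, finds an $\epsilon$-solution with probability at least $1/2$ on every instance. Theorems 1 and 2 give the following.

**Corollary 1.** *Let $H=1$ and $\epsilon\le\min\{1/2,\kappa^{-2}\}$. If $\lambda<1/14400$, then $N^\star(\epsilon)=0$. If $\lambda\ge10^6$, then, with absolute constants,*

$$N^\star(\epsilon)=\Theta\Big(\min\Big\{\sqrt\kappa\,\ln\frac1\epsilon,\ \kappa^{3/2}\,\sigma\,\frac{\delta}{1-\delta}\Big\}\Big).\tag{10}$$

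For several classes, we let $\epsilon\to0$ in both theorems and solve for $\lambda_h$.

**Corollary 2.** *There are constants $C_H'>0$, depending only on $H$, and $C''$ with the following properties. If every class satisfies*

$$\frac{\delta_h}{1-\delta_h}\le\frac{C}{\sigma\kappa_h}\Big(1+\frac{N}{\sqrt{\kappa_h}}\Big)\tag{11}$$

*with $C=C_H'$, then $N^\star(\epsilon)\le N$ for every $\epsilon\in(0,1/2]$. Conversely, if $N^\star(\epsilon)\le N$ for all such $\epsilon$, then (11) holds for every class with $C=C''$.*

**Remark 5.** In [3], the largest allowed pruning ratio is a design parameter common to all clients. Condition (11) gives a separate limit for each class. Weak clients with total weight $W\ge1/\kappa$ contribute to the dense cost through $W^{3/2}$, so a small group can be pruned much harder than a large one.

**Remark 6.** The dependence on $H$ is polynomial. Grouping clients whose odds are within a factor of two leaves $\mathcal O(\log(1/\sigma))$ classes. Hence, for any number of distinct pruning ratios, (11) is tight up to a factor polylogarithmic in $1/\sigma$.

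## V. Discussions

Our results count the steps in which a device must exceed its budget. They do not measure total arithmetic, and Algorithm 2 can use more of it than unpruned accelerated training.

The lower bounds remain valid for any larger class of losses, including smooth nonconvex ones. The upper bound uses convexity and exact evaluations, whereas [3] treats nonconvex losses, mini-batches and packet loss. We do not extend Theorem 1 to that setting.

As is usual for oracle lower bounds, Theorems 2 and 3 require the dimension to be large compared with the other parameters. The numerical constants have not been optimized, and they locate the onset of dense training only within a constant factor in $\lambda$.

## VI. Conclusion

For smooth, strongly convex losses, the existence of a winning ticket does not let heavily pruned clients find it efficiently by themselves. It does cap the amount of dense training that they need. We determined this cap up to constant factors, showed that reaching it requires interleaving dense and pruned steps, and derived the resulting limit on the pruning ratio of each device class.

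# Supplementary Materials

## Appendix A: Proof of Theorem 1

Let $\mathbf y$ be a best $s$-sparse model, so that $f(\mathbf y)=f^\star+\zeta$. The gap $\Delta=\Phi-f(\mathbf y)$ never increases, and $f(\mathbf x)\le\Phi$ by Lemma 2. Put $\Delta_i=4^{-i}(f(\mathbf 0)-f(\mathbf y))$.

If the final gap is at most $\max\{\zeta,\Delta_I\}$, then (7) holds. Suppose otherwise. Then at all times $\Delta>\zeta$, and $\Delta$ lies in a *band* $(\Delta_{i+1},\Delta_i]$ with $0\le i<I$.

In band $i$, we have $f(\mathbf x)-f^\star\le2\Delta_i$ and $f(\mathbf y)-f^\star\le\Delta_i$. Strong convexity gives $\|\mathbf x-\mathbf y\|\le(2+\sqrt2)\sqrt{\Delta_i/\mu}$. Since $\mathbf x_{\mathcal T}$ is a closest $s$-sparse vector to $\mathbf x$,

$$\|\mathbf y_{\mathcal T^c}\|^2\le\|\mathbf x_{\mathcal T}-\mathbf y\|^2\le4\|\mathbf x-\mathbf y\|^2\le\varrho_i^2:=50\Delta_i/\mu.$$

Thus $\|\mathbf y_{\mathcal T^c}\|_1^2\le s_i\varrho_i^2$, with $s_i$ as in Lemma 3. The weight of class $g$ is at most $\kappa_g/\kappa$. By (5) and Lemma 2, an epoch of level $h$ started in band $i$ therefore satisfies

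$$\Phi^+-f(\mathbf y)\le\Delta_i\Big(\frac18+450\,\frac{s_i}{s}\sum_{g>h}\lambda_g\Big).\tag{12}$$

Let $h(i)$ be the largest $g\ge1$ with $3600H\lambda_gs_i>s$, or $0$ if there is none. By (12), an epoch of level $h(i)$ leaves band $i$. Call the band *costly* if $h(i)\ge1$. By Lemma 3, at most $M_g$ bands have $h(i)=g$, for each $g\ge1$.

Every sweep visits a costly band. Otherwise each of its $I$ epochs would leave a band, and the gap would fall to $\Delta_I$. For $1\le m\le T+1$, let $i(m)$ be the last costly band visited before iteration $m$ of Algorithm 2, where $m=T+1$ denotes the end of the run. This sequence is nondecreasing.

Let $g=h(i(m))$ and suppose that $m+n_g\le T+1$. One of the iterations $m,\dots,m+n_g-1$ runs an epoch of level $g$. After that epoch the gap is below band $i(m)$, and the next sweep visits a later costly band. Hence $i(m+n_g)>i(m)$. Each costly band $i$ thus occurs at most $n_{h(i)}$ times in the sequence. It follows that $T+1\le\sum_gn_gM_g=T$, a contradiction.

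It remains to count the steps. Using $n_h\le41\sqrt{\kappa_h}$ and $I\le2\ln(1/\epsilon)$, we get

$$N\le\sum_{h=1}^H(n_h+1)\lfloor T/n_h\rfloor\le2HT\le164H^2\,\Psi(14400H).$$

There are at most $(N+1)(I+1)$ epochs. Each solves (6) $\mathcal O(\kappa)$ times, and each model $\ell_{\mathbf w}$ takes $\mathcal O(1/(1-\delta_1))$ pruned steps. ∎

## Appendix B: Proof of Lemma 1

Let $B=\|\mathbf w_{\mathcal T^c}\|_1$ and $k_u<d$. Since $k_u\ge3s$, at least $k_u/3$ entries outside $\mathcal T$ are kept. Every discarded entry therefore has magnitude at most $3B/k_u$.

At most $2(d-k_u)$ entries are discarded, and they are the smallest of the $d-s\ge2d/3$ entries outside $\mathcal T$. Their magnitudes sum to at most $3B(d-k_u)/d$. Hence

$$\|\mathbf w-\tilde{\mathbf w}_u\|^2\le9B^2o_u/d,$$

which also holds when $k_u=d$.

The first inequality of the lemma is convexity. The second follows from smoothness and the bound $\frac\beta2\|\mathbf z-\tilde{\mathbf w}_u\|^2\le\beta\|\mathbf z-\mathbf w\|^2+\beta\|\mathbf w-\tilde{\mathbf w}_u\|^2$. ∎

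## Appendix C: Proof of Lemma 2

Put $b=\mu\kappa_h$, $p=\lceil\kappa/\kappa_h\rceil$, $a_t=t/(2b)$ and $A_t=\sum_{t'\le t}a_{t'}=t(t+1)/(4b)$. The function $f_{\mathrm D}$ is convex and $b$-smooth, and $ba_t^2\le A_t$.

The point $\bar{\mathbf z}_t$ differs from the point where $\mathbf g_t$ is taken by $(a_t/A_t)(\mathbf z_t-\mathbf z_{t-1})$. Smoothness at the latter point, followed by convexity, gives

$$A_tf_{\mathrm D}(\bar{\mathbf z}_t)\le A_{t-1}f_{\mathrm D}(\bar{\mathbf z}_{t-1})+a_t\big[f_{\mathrm D}(\mathbf y)+\langle\mathbf g_t,\mathbf z_t-\mathbf y\rangle\big]+\tfrac12\|\mathbf z_t-\mathbf z_{t-1}\|^2.\tag{13}$$

Let $\Gamma(\mathbf w)=\beta\|\mathbf w-\mathbf y\|^2+\Omega(\mathbf w)$. The objective in (6) is $(2\beta+1/a_t)$-strongly convex. Comparing its minimizer with $\mathbf y$, and using $\ell_{\mathbf w}(\mathbf y)\le f_{\mathrm P}(\mathbf y)$, we obtain

$$\begin{aligned}
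&\hat f+\langle\mathbf g_t,\mathbf w^+-\mathbf y\rangle+\frac{\|\mathbf w^+-\mathbf z_{t-1}\|^2+\|\mathbf w^+-\mathbf y\|^2-\|\mathbf z_{t-1}-\mathbf y\|^2}{2a_t}\\
&\qquad\le f_{\mathrm P}(\mathbf y)+\Omega(\mathbf y)+\Gamma(\mathbf w)-\Gamma(\mathbf w^+).
\end{aligned}$$

Average this over the $pt$ repetitions in iteration $t$, apply Jensen's inequality to the squared norms, and multiply by $a_t$. Write $\hat f_t$ for the mean of the values recorded in this iteration, and $\Gamma_t$ for the value of $\Gamma(\mathbf w)$ at its end. Then

$$\begin{aligned}
&a_t\hat f_t+a_t\langle\mathbf g_t,\mathbf z_t-\mathbf y\rangle+\tfrac12\|\mathbf z_t-\mathbf z_{t-1}\|^2\\
&\qquad\le a_t\big[f_{\mathrm P}(\mathbf y)+\Omega(\mathbf y)\big]+\frac{\|\mathbf z_{t-1}-\mathbf y\|^2-\|\mathbf z_t-\mathbf y\|^2}{2}+\frac{\Gamma_{t-1}-\Gamma_t}{2bp}.
\end{aligned}\tag{14}$$

Add (13) and (14), and sum over $t\le n=n_h$. Since $a_t/(pt)$ is constant, $\sum_ta_t\hat f_t/A_n$ is the mean of all recorded values. Moreover, $\Gamma_0=\beta\|\mathbf x_{\mathcal T}-\mathbf y\|^2$ and $bp\ge\beta$. Therefore

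$$A_n\Phi^+\le A_n\big[f(\mathbf y)+\Omega(\mathbf y)\big]+\|\mathbf x_{\mathcal T}-\mathbf y\|^2.$$

The upper bound follows from $A_n\ge400/\mu$.

For the lower bound, note that $\bar{\mathbf z}_n=\sum_ta_t\mathbf z_t/A_n$ is the mean of all the points $\mathbf w^+$. Each satisfies $f_{\mathrm P}(\mathbf w^+)\le\hat f$ by Lemma 1, and $f_{\mathrm P}$ is convex. ∎

## Appendix D: Proof of Lemma 3

Let $\mathcal J_i\subseteq\operatorname{supp}\mathbf y$ attain the maximum that defines $s_i$. Assign each index to the last of $\mathcal J_0,\dots,\mathcal J_{I-1}$ that contains it. This gives disjoint sets $\mathcal I_l\subseteq\mathcal J_l$ with $\mathcal J_i\subseteq\bigcup_{l\ge i}\mathcal I_l$.

By the Cauchy–Schwarz inequality, $\|\mathbf y_{\mathcal I_l}\|_1\le\sqrt{|\mathcal I_l|}\,\varrho_l$. A second application gives

$$s_i\le\Big(\sum_{l\ge i}2^{i-l}\sqrt{|\mathcal I_l|}\Big)^2\le2\sum_{l\ge i}2^{i-l}|\mathcal I_l|.$$

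Summing over $i$ yields $\sum_is_i\le4\sum_l|\mathcal I_l|\le4s$. ∎

## Appendix E: Proof of Theorems 2 and 3

We divide a random ticket into blocks. The loss is built so that a dense step reveals at most one block and a pruned step reveals none.

### A. Parameters

Fix a class $h$ with $\lambda_h\ge10^6$. For Theorem 2, take one that attains $\Psi(10^{-6})$. Write $k=k_h$ and $o=o_h$. Since $\sigma o\le1/3$, we have $\kappa\ge\kappa_h\ge3\cdot10^6$. Set

$$L=\kappa_h-1,\qquad\nu=\lfloor\sqrt L/4\rfloor,\qquad N=\nu M,\qquad J=N+\nu.$$

The integer $M$ and the block sizes $a_1,\dots,a_J$ are chosen as follows.

- *Theorem 2.* Take $M=\min\{\lfloor\frac18\ln(1/\epsilon)\rfloor,\lfloor10^{-6}\lambda_h\rfloor\}$ and $a_j=\lfloor s/J\rfloor$. Put $M'=M$, and call every $j\le N+1$ *protected*.
- *Theorem 3.* Take $M=\lfloor\frac18\ln(1/\epsilon)\rfloor$. Let $a_j=\lfloor s/(2N)\rfloor$ for $j\le N$, and $a_j=\lfloor s/(2\nu)\rfloor$ for $j>N$. Put $M'=1$, and call only $j=N+1$ protected.

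We have $\nu\ge\sqrt{\kappa_h}/5$ and $\lfloor\frac18\ln(1/\epsilon)\rfloor\ge\frac1{16}\ln(1/\epsilon)$. So $N$ is at least the number of dense steps allowed in the respective theorem. Also $\sum_ja_j\le s$. For large $d$ and protected $j$,

$$a_j=\dots=a_{j+\nu-1}\ge\frac{s}{4\nu M'},\qquad L\sigma o\ge5\cdot10^5M'.\tag{15}$$

Below, constants in $\mathcal O(\cdot)$ depend only on $L$ and $M$. The tolerance $\tau>0$ is chosen sufficiently small in terms of $L$ and $M$, independently of $d$.

### B. The Random Ticket

Let $R_1$ consist of the first $r_1=\min\{d,2k\}$ coordinates. Assumption 3 and the definition of $r_1$ give

$$r_1\ge5s,\qquad r_1-k\ge2s,\qquad\frac{r_1-k}{r_1^2}\ge\frac{o}{4d}.\tag{16}$$

For $j=1,\dots,J$, draw a uniformly random subset $S_j\subset R_j$ of size $a_j$. Put $R_{j+1}=R_j\setminus S_j$, $r_j=|R_j|$, and

$$\mathbf e_j=\frac{\mathbf 1_{S_j}-(a_j/r_j)\mathbf 1_{R_j}}{\sqrt{a_jr_{j+1}/r_j}},\qquad\gamma_j=\sqrt{\frac{a_j}{r_jr_{j+1}}}\in\Big[\frac{\sqrt{a_j}}{r_1},\frac{5\sqrt{a_j}}{4r_1}\Big].$$

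The unit vector $\mathbf e_j$ is supported on $R_j$, sums to zero, and equals $-\gamma_j$ on $R_{j+1}$. Hence the $\mathbf e_j$ are orthonormal and orthogonal to $\mathbf 1_{R_1}$.

Call $\mathbf v$ *almost orthogonal* to $\mathbf e_l$ if $|\langle\mathbf v,\mathbf e_l\rangle|\le\tau\|\mathbf v\|$. If $\mathbf v$ is determined by $S_1,\dots,S_{l-1}$, then

$$\Pr\{\mathbf v\text{ is not almost orthogonal to }\mathbf e_l\}\le2(d+1)e^{-\tau^2a_l}.\tag{17}$$

To see this, include each element of $R_l$ independently with probability $a_l/r_l$, and apply Hoeffding's inequality to the inner product of $\mathbf v$ with the numerator of $\mathbf e_l$. Then condition on the set having size $a_l$. This size is the mode, so it has probability at least $1/(d+1)$.

Define

$$V_j=(1-1/\nu)^{j-1},\qquad c_j=\sqrt{V_j/\nu},\qquad\phi_j=\sum_{l=j}^Jc_l\gamma_l,\qquad\mathbf y_j=\phi_1\mathbf 1_{R_1}+\sum_{l<j}c_l\mathbf e_l.$$

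The vector $\mathbf y_j$ equals $\phi_j$ on $R_j$. Thus $\mathbf y:=\mathbf y_{J+1}$ is supported on $\bigcup_jS_j$ and is $s$-sparse. Since $c_j^2=V_j-V_{j+1}$, for $i\le l$ we have $\|\mathbf y_l-\mathbf y_i\|^2=V_i-V_l$ and

$$\tfrac12\|\mathbf z-\mathbf y_i\|^2-\tfrac12\|\mathbf z-\mathbf y_l\|^2=\langle\mathbf z,\mathbf y_l-\mathbf y_i\rangle-\tfrac12(V_i-V_l).\tag{18}$$

We also use the nested boxes

$$K_j=\Big\{\mathbf y_1+\sum\nolimits_{l<j}t_l\mathbf e_l:\ 0\le t_l\le c_l\Big\},\qquad1\le j\le J+1.$$

Every point of $K_j$ is at least $\phi_j$ on $R_j$. Cauchy–Schwarz gives $\|\mathbf y_1\|\le\frac54\sqrt{s/r_1}\le1$. So every point of every box, including $\mathbf y$, has squared norm at most $2$.

### C. The Losses

For $j\le J$, define the quadratic *pieces*

$$\begin{aligned}
Q_j(\mathbf z)&=\tfrac12\|\mathbf z-\mathbf y_j\|^2+3V_j-4\nu c_j\langle\mathbf e_j,\mathbf z\rangle,\\
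P_{j,\mathbf b}(\mathbf z)&=\tfrac12\|\mathbf z-\mathbf y_j\|^2-V_j+\sqrt{LV_j}\Big(\langle\mathbf b,\mathbf z\rangle-\max_{\mathbf v\in K_j}\langle\mathbf b,\mathbf v\rangle\Big),
\end{aligned}$$

and let $Q_{J+1}(\mathbf z)=\frac12\|\mathbf z-\mathbf y\|^2$. Let $\mathcal B_i^j$ be the set of $\mathbf b$ with $\|\mathbf b\|\le1$ and $|\langle\mathbf b,\mathbf e_l\rangle|\le\tau$ for $i\le l<j$. Set

$$\begin{aligned}
F&=\max\big\{Q_i\ (i\le J+1),\ \ P_{i,\mathbf b}\ (i\le J,\ \mathbf b\in\mathcal B_i^{J+1})\big\},\\
F_j&=\max\big\{Q_i\ (i<j),\ \ P_{i,\mathbf b}\ (i\le j,\ \mathbf b\in\mathcal B_i^j)\big\},\qquad j\le N+1.
\end{aligned}$$

These functions are $1$-strongly convex, and $F_j$ depends only on $S_1,\dots,S_{j-1}$.

For $j\le J$, we have $Q_j(\mathbf y)\le-V_j/2$. Taking $\mathbf v=\mathbf y_j$ shows that $P_{j,\mathbf b}(\mathbf y)\le-V_j/2+\mathcal O(\tau)<0$ for $\mathbf b\in\mathcal B_j^{J+1}$. Hence $F(\mathbf y)=0$, and $\mathbf y$ minimizes $F$.

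We use two standard facts from convex analysis [21].

- For a $1$-strongly convex $G$, the envelope $\tilde G(\mathbf x)=\min_{\mathbf z}\{G(\mathbf z)+\frac L2\|\mathbf z-\mathbf x\|^2\}$ is $L$-smooth and $\frac L{L+1}$-strongly convex, with the same minimizer as $G$. The minimizing $\mathbf z$, called the proximal point, is characterized by $L(\mathbf x-\mathbf z)\in\partial G(\mathbf z)$. Moreover, $\nabla\tilde G(\mathbf x)=L(\mathbf x-\mathbf z)$.
- The subdifferential of the maximum of a compact family of convex quadratics is the convex hull of the gradients of the active members.

Let $f=\mu\frac{L+1}L\tilde F$, and define

$$f_u=\frac\mu2\|\cdot\|^2+\frac{\mathbf 1\{u\in\mathcal W_h\}}{W_h}\Big(f-\frac\mu2\|\cdot\|^2\Big).$$

The function in parentheses is convex and $\mu L$-smooth, and $L=(\kappa-1)W_h$. So each $f_u$ is $\mu$-strongly convex and $\beta$-smooth. Equation (1) holds, and $\zeta=0$. Clients outside $\mathcal W_h$ carry no information about the ticket.

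### D. What an Evaluation Reveals

Given $j\le N+1$ and $\mathbf x$, let $\mathbf z$ be the proximal point of $\mathbf x$ for $F_j$. By Carathéodory's theorem, $L(\mathbf x-\mathbf z)$ is a convex combination of the gradients of at most $d+1$ pieces of $F_j$ that are active at $\mathbf z$. Fix such a representation by a rule that uses only $\mathbf x$ and $S_1,\dots,S_{j-1}$.

**Lemma 4.** *Suppose that $\mathbf z$ and all vectors $\mathbf b$ in this representation are almost orthogonal to $\mathbf e_j,\dots,\mathbf e_J$. Suppose also that one of the following holds:*

1. *$j$ is protected and $\|\mathbf x\|_0\le k$;*
2. *$j\ge2$ and $\mathbf x$ is almost orthogonal to $\mathbf e_{j-1}$.*

*Then $\tilde F$ and $\tilde F_j$ have the same value and gradient at $\mathbf x$.*

*Proof.* By hypothesis, the pieces in the representation are also pieces of $F$. It suffices to show that no piece of $F$ exceeds $F_j(\mathbf z)$ at $\mathbf z$. This gives $F(\mathbf z)=F_j(\mathbf z)$ and $L(\mathbf x-\mathbf z)\in\partial F(\mathbf z)$, which imply the claim. Only the pieces $Q_l$ with $l\ge j$ and $P_{l,\mathbf b}$ with $l>j$ need checking, because the others belong to $F_j$.

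*Step 1: bounds on these pieces.* Put

$$q=\tfrac12\|\mathbf z-\mathbf y_j\|^2,\qquad\omega=\sqrt{L/V_j}\,\operatorname{dist}(\mathbf z,K_j).$$

Then $\|\mathbf z\|\le2+\omega$. Since $\mathcal B_j^j$ is the whole unit ball,

$$F_j(\mathbf z)\ge\max_{\|\mathbf b\|\le1}P_{j,\mathbf b}(\mathbf z)=q+(\omega-1)V_j.\tag{19}$$

Write $\theta=\sqrt{V_l/V_j}$. By (18), almost orthogonality and $K_j\subseteq K_l$,

$$Q_l(\mathbf z)\le q+3V_j+\mathcal O(\tau(1+\omega)),\qquad l\ge j,\tag{20}$$

$$P_{l,\mathbf b}(\mathbf z)\le q+\big(\tfrac12-\tfrac32\theta^2+\omega\theta\big)V_j+\mathcal O(\tau(1+\omega)),\qquad l>j.\tag{21}$$

In (21), we have $\theta\le\sqrt{1-1/\nu}$ and

$$(\omega-1)-\big(\tfrac12-\tfrac32\theta^2+\omega\theta\big)\ge(1-\theta)(\omega-3).$$

For small $\tau$, the bound (19) therefore dominates (21) for all $\omega\ge4$, and it dominates (20) for all $\omega\ge5$. This proves the lemma when $\omega\ge5$.

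If $\omega<4$, the coefficient of $V_j$ in (21) is at most $3$. Hence, when $\omega<5$, it is enough to prove

$$F_j(\mathbf z)\ge q+3V_j+c_j^2.\tag{22}$$

*Step 2: in case 1, $\omega\ge5$.* Suppose that $\omega<5$. Let $\bar{\mathbf z}$ be the point of $K_j$ closest to $\mathbf z$, so that $\|\mathbf z-\bar{\mathbf z}\|<5\sqrt{V_j/L}$. Let $\mathcal C$ be the convex set of vectors that are at least $\phi_j$ on $R_j$. We claim that the gradient $\mathbf g$ of any active piece of $F_j$ satisfies

$$\operatorname{dist}(\mathbf z+\mathbf g/L,\mathcal C)\le36\sqrt{V_j/L}.\tag{23}$$

First consider $Q_i$ with $i<j$. The blocks before $j$ have equal sizes and $\sum_{l\ge i}c_l\le2\nu c_i$. Therefore

$$\phi_i-\phi_j=\sum_{i\le l<j}c_l\gamma_l\le\tfrac52\nu c_i\gamma_i.$$

On $R_j$, the vector $\bar{\mathbf z}-\mathbf y_i-4\nu c_i\mathbf e_i$ is thus at least $\phi_j-\phi_i+4\nu c_i\gamma_i\ge0$. Hence $\bar{\mathbf z}+(\bar{\mathbf z}-\mathbf y_i-4\nu c_i\mathbf e_i)/L$ lies in $\mathcal C$. It is within $2\|\mathbf z-\bar{\mathbf z}\|$ of $\mathbf z+\mathbf g/L$, which proves (23) for this piece.

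Next consider an active $P_{i,\mathbf b}$ with $i\le j$. Since $\mathbf b\in\mathcal B_i^j$,

$$\langle\mathbf b,\mathbf z\rangle-\max_{\mathbf v\in K_i}\langle\mathbf b,\mathbf v\rangle\le\|\mathbf z-\bar{\mathbf z}\|+\mathcal O(\tau).$$

Also $\langle\mathbf z,\mathbf y_j-\mathbf y_i\rangle\le V_i-V_j+\sqrt{V_i}\,\|\mathbf z-\bar{\mathbf z}\|$. By (18),

$$P_{i,\mathbf b}(\mathbf z)\le q-\tfrac12V_i-\tfrac12V_j+6\sqrt{V_iV_j}+\mathcal O(\tau).$$

An active piece is at least $q-V_j$ by (19). For small $\tau$, this forces $\sqrt{V_i}\le13\sqrt{V_j}$. The point $\bar{\mathbf z}+(\bar{\mathbf z}-\mathbf y_j)/L$ lies in $\mathcal C$, and its distance from $\mathbf z+\mathbf g/L$ is at most

$$2\|\mathbf z-\bar{\mathbf z}\|+\frac{\|\mathbf y_j-\mathbf y_i\|+\sqrt{LV_i}}{L}\le(10+26)\sqrt{V_j/L}.$$

This completes the proof of (23).

The point $\mathbf x$ is a convex combination of the points in (23), so $\operatorname{dist}(\mathbf x,\mathcal C)^2\le1296V_j/L$. On the other hand, $\mathbf x$ vanishes on at least $r_j-k\ge(r_1-k)/2$ coordinates of $R_j$. Keeping the first $\nu$ terms of $\phi_j$, for which $c_l^2\ge c_j^2/e$, gives $\phi_j^2\ge\nu a_jV_j/(e\,r_1^2)$. By (15) and (16),

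$$\operatorname{dist}(\mathbf x,\mathcal C)^2\ge\phi_j^2\,\frac{r_1-k}{2}\ge\frac{\sigma o}{32eM'}V_j>5000\,\frac{V_j}{L}.$$

This contradiction settles case 1.

*Step 3: in case 2 with $\omega<5$, (22) holds.* Here $\mathbf z$ and the gradients of all pieces at $\mathbf z$ have norm $\mathcal O(1)$. Thus $\|\mathbf x\|=\mathcal O(1)$ and $\langle\mathbf x,\mathbf e_{j-1}\rangle=\mathcal O(\tau)$. Write $c=c_{j-1}$ and $t=\langle\mathbf z,\mathbf e_{j-1}\rangle$. We claim that

$$t\le4\nu c/L+\mathcal O(\tau).\tag{24}$$

We may assume $t>0$. Consider the component along $\mathbf e_{j-1}$ of the gradient of an active piece.

- For $Q_i$ with $i<j$, it is at least $-4\nu c$.
- For $P_{i,\mathbf b}$ with $i<j$, it is at least $-\mathcal O(\tau)$, since $\mathbf b\in\mathcal B_i^j$.
- For $P_{j,\mathbf b}$, the vector $\mathbf b$ is a subgradient of $\operatorname{dist}(\cdot,K_j)$ at $\mathbf z$. Replacing $\mathbf z$ by $\mathbf z-t\mathbf e_{j-1}$ does not increase this distance, so $\langle\mathbf b,\mathbf e_{j-1}\rangle\ge0$. The component is therefore at least $-c$.

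It follows that $L\langle\mathbf x-\mathbf z,\mathbf e_{j-1}\rangle\ge-4\nu c-\mathcal O(\tau)$, which gives (24). Finally, by (18) and $16\nu^2\le L$,

$$Q_{j-1}(\mathbf z)=q+3V_j+\tfrac52c^2-(4\nu-1)ct\ge q+3V_j+\tfrac32c^2-\mathcal O(\tau).$$

Since $c\ge c_j$, this proves (22) for small $\tau$. ∎

### E. Completion of the Proof

Fix the seed of the algorithm, and run it against simulated answers. After $j-1$ dense steps, pruned steps are answered with $\tilde F_j$ in place of $\tilde F$. The $j$th dense step is answered with $\tilde F_{j+1}$. For Theorem 3, treat each of the first $N$ steps as dense. In both settings, pruned steps occur only at protected indices.

In this simulation, all queries up to and including the $j$th dense step are determined by $S_1,\dots,S_{j-1}$. For a query answered with $\tilde F_j$, the proximal point and its representation are also determined by $S_1,\dots,S_{j-1}$. The output $\hat{\mathbf w}$ is determined by $S_1,\dots,S_N$.

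We can therefore apply (17) to every almost-orthogonality hypothesis of Lemma 4. We also apply it to $\hat{\mathbf w}-\mathbf y_{N+1}$ and each of $\mathbf e_{N+1},\dots,\mathbf e_J$. The probability that any of these conditions fails is at most

$$2J(d+1)(d+4)\,e^{c_0d}\,e^{-\tau^2\min_la_l}.$$

Every $a_l$ grows linearly in $d$. For sufficiently small $c_0$ and large $d$, this probability is at most $e^{-c_0d}$.

Suppose that none of the conditions fails. In a pruned step, the clients in $\mathcal W_h$ evaluate $k$-sparse models, so case 1 of Lemma 4 applies. In a dense step, case 2 applies. All simulated answers are thus the true ones, and by induction the real run coincides with the simulation.

The vector $\mathbf y-\mathbf y_{N+1}$ lies in the span of $\mathbf e_{N+1},\dots,\mathbf e_J$. Hence

$$\|\hat{\mathbf w}-\mathbf y\|^2\ge(1-\nu\tau^2)(V_{N+1}-V_{J+1})\ge\tfrac12V_{N+1}\ge\tfrac12e^{-2M}\ge\tfrac12\epsilon^{1/4}.$$

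Using $\|\mathbf y\|^2\le2$, $\epsilon\le\kappa^{-2}$ and $\kappa\ge3\cdot10^6$, we conclude that

$$\frac{f(\hat{\mathbf w})-f^\star}{f(\mathbf 0)-f^\star}\ge\frac{\|\hat{\mathbf w}-\mathbf y\|^2}{\kappa\|\mathbf y\|^2}\ge\frac{\epsilon^{3/4}}{4}>\epsilon.$$

For every seed, the algorithm therefore succeeds with probability at most $e^{-c_0d}$ over the choice of blocks. Averaging over the seed, some fixed choice of blocks gives a success probability of at most $e^{-c_0d}$. This proves Theorems 2 and 3. ∎
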